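# Beyond Square-Summable Steps: Exact Convergence Conditions for Riemannian Adaptive Moment Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian adaptive moment iterative learning control (R-ILC) runs Adam on a product of $n$ manifolds. Its gradient norm is known to vanish almost surely when the steps $\eta_k$ and second-moment weights $\theta_k$ satisfy $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $\sum\eta_k(1-\theta_k)<\infty$. This paper replaces the last two requirements by conditions that are necessary and sufficient among monotone schedules. Under the original assumptions, $1-\theta_k$ can be replaced by its square. With a $\nu$-Hölder Hessian, the exact summability exponent for the steps rises from $2$ to $2+\nu/(2+\nu)$, which is $7/3$ for a Lipschitz Hessian. One further condition, $\sum\eta_k\min\{\eta_k,1-\theta_k\}<\infty$, is needed exactly when $n\ge2$. Neither bounded iterates nor a condition on critical values is assumed.

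## 1 Introduction

A robot that repeats a task on a curved workpiece can learn from each trial, provided that its commands remain feasible. Anonymous (2026) formulates this task as stochastic optimization on a product manifold and proposes R-ILC, which uses the factorwise Adam scaling of Bécigneul & Ganea (2019). Theorem 1 of that paper proves that the gradient norm vanishes almost surely and in mean square, and gives a running-minimum rate. Its schedule conditions are

$$\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty,\qquad \sum_k\eta_k(1-\theta_k)<\infty. \tag{1.1}$$

They exclude, for example, the common choice $\eta_k=k^{-1/2}$.

Square summability is the usual hypothesis when the iterates may be unbounded. It appears for gradient methods (Bertsekas & Tsitsiklis, 2000), momentum methods (Liu & Yuan, 2022; Qiu et al., 2024) and Euclidean Adam (He et al., 2023; Jin et al., 2024). Several of these works allow unbounded noise, which we do not treat. The ODE method permits larger steps, but it uses bounded iterates and a Sard-type condition on the critical values (Benaïm, 1999; Mertikopoulos et al., 2020; Xiao et al., 2024). Obtaining that condition from Sard's theorem takes a number of derivatives that grows with the dimension. A Lipschitz Hessian improves finite-horizon complexity (Fang et al., 2019; Cutkosky & Mehta, 2020), but those bounds do not give convergence along an infinite run.

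Our approach is to measure descent with a two-point version of the objective, averaged over adjacent blocks of iterates. The usual argument charges $\eta_k^2$ for the noise in every step. Much of that charge is undone by later steps, and the two-point average records the cancellation. This lets us answer the following question.

*Exactly which schedules guarantee that the gradient norm of R-ILC vanishes almost surely?*

The contributions are:

1. Under the original assumptions, we obtain every conclusion of the original Theorem 1 with $\sum\eta_k(1-\theta_k)^2<\infty$ in place of the last condition in (1.1) (Theorem 1, $\nu=0$).
2. For Hölder Hessians, we prove almost-sure convergence beyond square summability, with exponents that do not depend on the dimension (Theorem 1, $\nu>0$). To our knowledge, no such guarantee without a stability or Sard-type hypothesis was known, even for Euclidean stochastic gradient descent.
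3. We prove that each of our three series conditions is necessary, for every admissible momentum schedule (Theorem 2). The third condition separates scalar from factorwise adaptive scaling.

## 2 Preliminaries and Setup

### 2.1 Riemannian Geometry

Let $\mathcal M=\prod_{i=1}^n\mathcal M_i$ carry the product metric. The exponential map $\operatorname{Exp}$, its local inverse $\operatorname{Log}$ and parallel transport $P$ act on each factor separately. We write $d$ for the geodesic distance.

A manifold has *bounded geometry* if its injectivity radius is positive and the curvature tensor and each of its covariant derivatives are bounded. Examples are closed manifolds, Euclidean and hyperbolic spaces, and their products. In normal coordinates $x$ on a ball of fixed small radius, the metric is then $I+O(\|x\|^2)$ and the Christoffel symbols are $O(\|x\|)$, uniformly in the center (Eichhorn, 1991).

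### 2.2 Problem Setup

A point $u\in\mathcal M$ is a feasible command sequence, and $f(u)$ is its expected tracking loss. Trial $k$ returns an estimate $g_k\in T_{u_k}\mathcal M$ of $\operatorname{grad}f(u_k)$. We use a filtration $(\mathcal F_k)$ for which the state before trial $k$ is $\mathcal F_k$-measurable and $g_k$ is $\mathcal F_{k+1}$-measurable.

## 3 Algorithm and Analysis

### 3.1 Riemannian Adaptive Moment ILC

Fix $\epsilon>0$ and put $\omega_k:=1-\theta_k$. Starting from $\tau_0=0$ and $v_0=0$, R-ILC performs

$$
\begin{aligned}
m_k&=\beta_k\tau_{k-1}+(1-\beta_k)g_k, & v_k^i&=\theta_kv_{k-1}^i+\omega_k\|g_k^i\|^2,\\
u_{k+1}&=\operatorname{Exp}_{u_k}(-\eta_kD_km_k), & \tau_k&=P_{u_k\to u_{k+1}}m_k.
\end{aligned}\tag{3.1}
$$

Here $D_k$ multiplies the $i$th factor by $(v_k^i+\epsilon)^{-1/2}$. Throughout, the schedules are deterministic and satisfy

$$0<\eta_{k+1}\le\eta_k\to0,\qquad \sum_k\eta_k=\infty,\qquad 0\le\beta_k\le\beta<1,\qquad 0\le\theta_k<1. \tag{3.2}$$

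### 3.2 Main Results

#### Gradient convergence and running-minimum rate

The first assumption is that of Anonymous (2026).

**Assumption 1 (Smoothness and stochastic gradients).** The objective is differentiable and each $f(u_k)$ is integrable. There are constants $f_*,L_0,L_1,M$ and $\rho>0$ such that, almost surely and for every $k$:

- $f(u_k)\ge f_*$, $\|g_k\|\le M$ and $\mathbb E[g_k\mid\mathcal F_k]=\operatorname{grad}f(u_k)$;
- the step $-\eta_kD_km_k$ lies in a minimizing normal domain at $u_k$;
- every $y$ in the image of such a domain with $d(u_k,y)\le\rho$ satisfies
$$\|P_{y\to u_k}\operatorname{grad}f(y)-\operatorname{grad}f(u_k)\|\le\big(L_0+L_1\|\operatorname{grad}f(u_k)\|\big)d(u_k,y).$$

The second assumption is used only for $\nu>0$. It holds, for instance, for every $C^{2,\nu}$ objective on a closed manifold.

**Assumption 2 (Hölder Hessian).** The manifold is finite-dimensional and has bounded geometry. There are constants $\rho_0,L_2>0$ such that, almost surely and for every $k$, the function $f\circ\operatorname{Exp}_{u_k}$ is $C^2$ on the ball of radius $\rho_0$. Its Hessian there is bounded by $L_2$ and is $\nu$-Hölder with constant $L_2$.

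For $\nu=0$, let $\mathcal G_k:=\|\operatorname{grad}f(u_k)\|$. For $\nu>0$, let

$$\mathcal G_k:=\inf\big\{\|\operatorname{grad}f(y)\|:\ d(y,u_k)\le\eta_k^{1/(2+\nu)}\big\}.$$

**Theorem 1.** *Let $\nu\in[0,1]$, and suppose that Assumption 1 and (3.2) hold. If $\nu>0$, suppose also that Assumption 2 holds and that $(\omega_k)$ is nonincreasing. Assume*

$$\sum_k\eta_k^{\,2+\nu/(2+\nu)}<\infty, \tag{S1}$$

$$\sum_k\eta_k\omega_k^2<\infty, \tag{S2}$$

$$n=1\quad\text{or}\quad\sum_k\eta_k\min\{\eta_k,\omega_k\}<\infty. \tag{S3}$$

*Then the following hold.*

*(i) The values $f(u_k)$ converge almost surely, and $\|\operatorname{grad}f(u_k)\|\to0$ almost surely and in mean square.*

*(ii) Almost surely, $\sum_k\eta_k\mathcal G_k^2<\infty$ and*

$$\min_{k\le K}\mathcal G_k^2=o\Big(1\Big/\sum_{k\le K}\eta_k\Big).$$

For $\nu=0$, condition (S3) follows from (S1). Since $\omega_k^2\le\omega_k$, this case contains the original Theorem 1.

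*Proof sketch.* For $\nu=0$, we retain a factor $\|\operatorname{grad}f(u_k)\|$ in the error caused by the change of $D_k$. Young's inequality then leaves only $\eta_k\omega_k^2$ (Appendix A).

For $\nu>0$, consider

$$B(x,y):=f(x)+\tfrac12\langle\operatorname{grad}f(x),\operatorname{Log}_xy\rangle. \tag{3.3}$$

For a Euclidean quadratic, this is the symmetric polar form of $f$ (Ramshaw, 1989). In general it is symmetric up to $O(d(x,y)^{2+\nu})$. We cut the run into blocks on which a quadratic model is accurate, and average $B$ over pairs of adjacent blocks. Gradient descent on a quadratic is monotone in every eigendirection, whatever the sign of the eigenvalue. Hence the averages decrease across every block that ends by leaving its ball. The remaining blocks have finite expected total cost (Appendix B). Ball-exit blocks with quadratic models appear in Fang et al. (2019). The two-point average is what gives a summable bound here, with no logarithmic loss.

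#### Necessity of the schedule conditions

**Theorem 2.** *Let $\nu\in[0,1]$, $n\ge1$ and $\epsilon>0$. Let the schedules satisfy (3.2), with $(\omega_k)$ nonincreasing. Suppose that one of (S1)–(S3) fails. Then there are a product of $n$ Euclidean spaces, a smooth objective, an initial point and a gradient estimator that satisfy Assumption 1, and Assumption 2 if $\nu>0$, for which*

$$\mathbb P\Big(\limsup_k\|\operatorname{grad}f(u_k)\|>0\Big)\ge\tfrac12.$$

Thus (S1)–(S3) characterize the monotone schedules that guarantee almost-sure convergence under these assumptions.

*Proof sketch.* A spurious drift of size $\gamma$ can carry the iterate up a slope of order $\gamma$. Each step then gains height of order $\eta_k\gamma^2$. If the gains are not summable, they pay for infinitely many descents of a fixed steepness. Appendix C constructs three such drifts.

- Position-dependent noise on a corrugated slope gives $\gamma\asymp\eta^{(1+\nu)/(2+\nu)}$. This uses the transport effect of Büttiker (1987) and Landauer (1988).
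- Skewed noise gives $\gamma\asymp\omega$. For fixed $\theta$, this bias is well known (Reddi et al., 2018; Dereich et al., 2025).
- Two scaling factors can convert fluctuations across a valley into motion along it. This gives $\gamma\asymp\sqrt{\min\{\eta,\omega\}}$.

## 4 Schedule Examples

Take monotone schedules $\eta_k\asymp k^{-p}$ and $\omega_k\asymp k^{-q}$, with $0<p\le1$ and $q\ge0$. The first row below is sufficient. The other rows are necessary and sufficient.

| Setting | Conditions |
|---|---|
| Anonymous (2026) | $p>1/2$, $\ p+q>1$ |
| Assumption 1 alone | $p>1/2$, $\ p+2q>1$ |
| Lipschitz Hessian, $n=1$ | $p>3/7$, $\ p+2q>1$ |
| Lipschitz Hessian, $n\ge2$ | $p>3/7$, $\ p+2q>1$, $\ p+\max\{p,q\}>1$ |

The schedule $\eta_k=k^{-1/2}$, $\theta_k=1-1/k$ guarantees convergence for every $\nu>0$, but can fail for $\nu=0$. For $\nu>0$, the schedule $\eta_k=\omega_k=k^{-1/2}$ guarantees convergence with one factor, but can fail with two.

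For $\nu=1$ and $q=1$, Theorem 1(ii) gives $\min_{k\le K}\mathcal G_k^2=o(K^{-(1-p)})$ for every $p\in(3/7,1)$. The exponent approaches $4/7$, which matches the finite-horizon exponent of Fang et al. (2019). This rate concerns points near the iterates, whereas part (i) concerns the iterates themselves.

## 5 Conclusion

Three series decide whether R-ILC is guaranteed to approach stationarity, for every smoothness level from a Lipschitz gradient to a Lipschitz Hessian. The counterexamples use noncompact domains and history-dependent estimators, as Assumption 1 permits, so narrower problem classes may allow more schedules. The exact conditions for still smoother objectives remain open. We also leave open whether the strict-saddle theorem of Anonymous (2026) extends to the new schedules.

## References

Anonymous. Learning to draw on the curved surface: A Riemannian adaptive moment iterative learning control approach. Submitted to ICLR 2027, 2026.

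G. Bécigneul and O.-E. Ganea. Riemannian adaptive optimization methods. *ICLR*, 2019.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10, 2000.

M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 68, 1987.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

J. Eichhorn. The boundedness of connection coefficients and their derivatives. *Math. Nachr.*, 152, 1991.

C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

M. He, Y. Liang, J. Liu, and D. Xu. Convergence of Adam for non-convex objectives: Relaxed hyperparameters and non-ergodic case. arXiv:2307.11782, 2023.

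R. Jin, X. Li, Y. Yu, and B. Wang. A comprehensive framework for analyzing the convergence of Adam: Bridging the gap with SGD. arXiv:2410.04458, 2024.

R. Landauer. Motion out of noisy states. *J. Stat. Phys.*, 53, 1988.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis. arXiv:2405.16954, 2024.

L. Ramshaw. Blossoms are polar forms. *Comput. Aided Geom. Design*, 6, 1989.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

N. Xiao, X. Hu, X. Liu, and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR*, 25, 2024.

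## A First-Order Estimates

Write $f_k=f(u_k)$, $G_k=\operatorname{grad}f(u_k)$, $b_k=\|G_k\|$ and $\xi_k=g_k-G_k$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are deterministic. They may depend on $\epsilon$, $\beta$, the manifold and the constants in the assumptions. We discard a deterministic initial segment so that $\eta_k$ is as small as required.

### A.1 Descent estimates

Induction gives $\|m_k\|\le M$ and $0\le v_k^i\le M^2$. Together with Assumption 1, this yields

$$
\begin{gathered}
b_k\le M,\qquad cI\preceq D_k\preceq CI,\qquad \|D_k-D_{k-1}\|\le C\omega_k,\\
d(u_k,u_{k+1})\le C\eta_k,\qquad |b_{k+1}-b_k|\le C\eta_k.
\end{gathered}
$$

We use the momentum coefficients of Anonymous (2026, Appendix C):

$$c_k=\sum_{l\ge k}\eta_l\prod_{i=k}^l\beta_i,\qquad \alpha_k=(1-\beta_k)(\eta_k+c_{k+1}). \tag{A.1}$$

They satisfy $c_k=O(\eta_k)$, $\alpha_k\asymp\eta_k$ and $c_k=\beta_k(\eta_k+c_{k+1})$. Consequently,

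$$(\eta_k+c_{k+1})m_k=c_k\tau_{k-1}+\alpha_kg_k. \tag{A.2}$$

**Lemma 1. Descent inequality.** *Let $Y_k=f_k-c_k\langle G_k,D_{k-1}\tau_{k-1}\rangle$. Then $Y_k=f_k+O(\eta_k)$ and, for a constant $\bar c>0$,*

$$Y_{k+1}-Y_k\le-2\bar c\,\eta_kb_k^2+\zeta_k+C\eta_k(\eta_k+\omega_k^2),$$

*where $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $|\zeta_k|\le C\eta_kb_k$.*

*Proof.* Integration along the update geodesic gives $f_{k+1}=f_k-\eta_k\langle G_k,D_km_k\rangle+O(\eta_k^2)$. Transport is an isometry that commutes with $D_k$, so $\langle G_{k+1},D_k\tau_k\rangle=\langle G_k,D_km_k\rangle+O(\eta_k)$. By (A.2),

$$
\begin{aligned}
Y_{k+1}&=f_k-\langle G_k,D_k(c_k\tau_{k-1}+\alpha_kg_k)\rangle+O(\eta_k^2)\\
&=Y_k-\alpha_k\langle G_k,D_{k-1}g_k\rangle+O(\eta_k\omega_kb_k+\eta_k^2).
\end{aligned}
$$

Set $\zeta_k=-\alpha_k\langle G_k,D_{k-1}\xi_k\rangle$ and apply Young's inequality to $\omega_kb_k$. □

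### A.2 Martingale bounds

**Lemma 2. Two martingale inequalities.**

*(a) Let $\zeta_k$ be martingale differences with $|\zeta_k|\le h_k$, where $h_k$ is $\mathcal F_k$-measurable. For $s,t>0$,*

$$\mathbb P\Big(\sup_l\sum_{k<l}\big(\zeta_k-\tfrac s2h_k^2\big)>t\Big)\le e^{-st}.$$

*(b) Let $(N_j)$ be a Euclidean martingale with $N_0=0$ and increments of norm at most one. Every bounded stopping time $\sigma$ satisfies*

$$\mathbb E\frac{\|N_\sigma\|^4}{\sigma+1}\le16\,\mathbb E\sigma.$$

*Proof.* Part (a) is the standard combination of Hoeffding's lemma with the maximal inequality for nonnegative supermartingales.

For (b), expansion bounds the conditional mean of $\|N_{j+1}\|^4$ by $\|N_j\|^4+8\|N_j\|^2+3$. The conditional mean increment of $\|N_j\|^4/(j+1)$ is therefore at most

$$\frac1{j+2}\Big(8\|N_j\|^2+3-\frac{\|N_j\|^4}{j+1}\Big)\le\frac{16(j+1)+3}{j+2}\le16.$$

Optional stopping finishes the proof. □

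### A.3 Reduction to convergence of the values

**Lemma 3. Reduction.** *Under the hypotheses of Theorem 1, it suffices to prove that, almost surely, $f_k$ converges and $\sum\eta_k\mathcal G_k^2<\infty$.*

*Proof.* Condition (S1) implies $\sum\eta_k^3<\infty$. Partition the indices into consecutive windows $W_i$ with $1\le\sum_{W_i}\eta_k\le2$. The Burkholder and Cauchy–Schwarz inequalities give

$$\mathbb E\Big(\sum_{W_i}\zeta_k\Big)^4\le C\Big(\sum_{W_i}\eta_k^2\Big)^2\le C\sum_{W_i}\eta_k^3.$$

Hence $\sum_{W_i}\zeta_k\to0$ almost surely. Lemma 1, (S2) and convergence of $f_k$ now give $\sum_{W_i}\eta_kb_k^2\to0$, so $\min_{W_i}b_k\to0$. Since $|b_{k+1}^3-b_k^3|\le C(\eta_kb_k^2+\eta_k^3)$, the oscillation of $b_k^3$ on $W_i$ also vanishes. Thus $b_k\to0$ almost surely, and in mean square by bounded convergence.

For $J<K$,

$$\Big(\sum_{J<k\le K}\eta_k\Big)\min_{k\le K}\mathcal G_k^2\le\sum_{k>J}\eta_k\mathcal G_k^2.$$

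Letting $K\to\infty$ and then $J\to\infty$ gives the rate. □

## B Proof of Theorem 1

If $\nu=0$, Lemma 1 shows that

$$Y_k+2\bar c\sum_{j<k}\eta_jb_j^2+C\sum_{j\ge k}\eta_j(\eta_j+\omega_j^2)$$

is a supermartingale bounded below. It converges almost surely. Since $Y_k$ is bounded below, $\sum\eta_kb_k^2<\infty$ and $f_k$ converges. Lemma 3 applies.

For the rest of this appendix, let $\nu>0$ and $r=2+\nu$.

### B.1 The rise over an epoch

An *epoch* is a deterministic interval $E=\{k_-,\dots,k_+-1\}$ on which $\eta/2<\eta_k\le\eta$ and $\omega_k\le\omega$, for given numbers $\eta,\omega$. For a sufficiently small constant $c_*>0$, define

$$R_E=\max_{k_-\le j\le l\le k_+}\Big\{f_l-f_j+c_*\sum_{k=j}^{l-1}\eta_k\mathcal G_k^2\Big\}\ge0.$$

**Lemma 4. First-order bound.** *Every epoch satisfies $\mathbb ER_E\le C\eta^{1/3}+C|E|\,\eta(\eta+\omega^2)$.*

*Proof.* Take $c_*\le\bar c$. Since $\mathcal G_k\le b_k$, Lemma 1 gives

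$$R_E\le C\eta+C|E|\eta(\eta+\omega^2)+\max_{j\le l}\sum_{k=j}^{l-1}(\zeta_k-\bar c\,\eta_kb_k^2).$$

Apply Lemma 2(a) with $s=c/\eta$, and take a union bound over $j$. The maximum has expectation at most $C\eta(1+\log|E|)$. Finally, $\log|E|\le\log(1/\eta)+\eta|E|$. □

### B.2 Perturbed descent on a quadratic

The next lemma uses the classical shadowing device of solving stable directions forward in time and unstable directions backward.

**Lemma 5. Monotone shadow.** *Let $q$ be a quadratic polynomial with Hessian $H$ on a Euclidean space of dimension $d_0$. Let $a_k>0$ satisfy $a_k\|H\|\le1$. Suppose that a finite sequence $(x_k)$ satisfies*

$$\Big\|x_l-x_j+\sum_{k=j}^{l-1}a_k\nabla q(x_k)\Big\|\le W\qquad(j\le l).$$

*Then there are points $y_k$ with $\|y_k-x_k\|\le\sqrt{d_0}\,W$ and*

$$\langle y_l-y_j,\ y_{l'}-y_{j'}\rangle\ge\|y_l-y_j\|^2\qquad(j'\le j\le l\le l').$$

*Proof.* Work in one coordinate of an orthonormal eigenbasis of $H$, with eigenvalue $h$. The errors $e_k=x_{k+1}-x_k+a_kq'(x_k)$ have all interval sums bounded by $W$. Solve $z_{k+1}=(1-a_kh)z_k+e_k$, with zero initial value if $h\ge0$ and zero terminal value if $h<0$. The respective solutions are

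$$z_l=\sum_{k<l}e_k\prod_{k<i<l}(1-a_ih),\qquad z_l=-\sum_{k\ge l}e_k\prod_{i=l}^k(1-a_ih)^{-1}.$$

In both cases the weights lie in $[0,1]$ and are monotone in $k$. Abel summation gives $|z_l|\le W$.

The sequence $y_k=x_k-z_k$ satisfies $y_{k+1}=y_k-a_kq'(y_k)$. Hence $q'(y_{k+1})=(1-a_kh)q'(y_k)$ never changes sign, and $y_k$ is monotone. This proves the inequality in each coordinate, and we sum over coordinates. □

### B.3 The second-order bound

**Lemma 6. Second-order bound.** *Let $\lambda\in[\eta^{\nu/r},1]$ satisfy $\omega^2\le\eta\lambda$. If $n\ge2$, assume also that $\omega\le\eta\lambda$. For all sufficiently small $\eta$,*

$$\mathbb ER_E\le C\eta^{1/3}+C|E|\,\eta^2\lambda.$$

*Proof.* Put $\delta=\frac14\sqrt{\eta/\lambda}$ and $T=\kappa/\lambda$, where $\kappa\in(0,1)$ is fixed in Step 3. Then

$$\tfrac14\sqrt\eta\le\delta\le\tfrac14\eta^{1/r},\qquad T\delta^\nu\le\kappa,\qquad T\omega\le4\kappa\delta. \tag{B.1}$$

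Until $\kappa$ is fixed, all constants are independent of it. We take $\eta$ small enough that terms of order $\eta$ are below $\kappa\delta$.

Separate one scalar from the scaling by setting

$$a_k=\alpha_k(v_{k-1}^1+\epsilon)^{-1/2},\qquad A_k=(v_{k-1}^1+\epsilon)^{-1/2}D_{k-1}^{-1}.$$

These quantities are $\mathcal F_k$-measurable. They satisfy $a_k\asymp\eta$, $cI\preceq A_k\preceq CI$ and $\|A_{k+1}-A_k\|\le C\omega$. If $n=1$, then $A_k=I$.

In the normal chart centered at an iterate $o$, write $x_k=\operatorname{Log}_ou_k$ and $f_o=f\circ\operatorname{Exp}_o$. A hat denotes the coordinate representation of a tangent vector. The chart acts factorwise, so taking hats commutes with $D_k$.

*Step 1: blocks.* Let $\sigma_1=k_-$. Let $\sigma_{i+1}$ be the first $k>\sigma_i$ at which $k=k_+$ or one of the following holds:

- (a) $d(u_k,u_{\sigma_i})\ge\delta$;
- (b) $\sum_{j=\sigma_i}^{k-1}a_j\ge T$;
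- (c) $\|\sum_{j=\sigma_i}^{k-1}a_j\hat\xi_j\|\ge\kappa\delta$ in one of the charts centered at $u_{\sigma_i},u_{\sigma_{i-1}},u_{\sigma_{i-2}}$, omitting undefined centers.

These are stopping times. They partition $E$ into blocks $I_i=[\sigma_i,\sigma_{i+1})$, $1\le i\le N$. Set $T_i=\sum_{I_i}a_k$. All overshoots are $O(\eta)$. Within a block, therefore, the displacement is at most $2\delta$, the partial sums in (c) are at most $2\kappa\delta$, and $T_i\le2T$.

*Step 2: the quadratic model.* Consider at most three consecutive blocks, including their final endpoint. Use the chart centered at their first iterate $o$. Let $q$ be the second-order Taylor polynomial of $f_o$ at $0$, and let $A$ be the first value of $A_k$.

All relevant geodesics stay within $O(\delta)$ of $o$. There the metric is $I+O(\delta^2)$ and the Christoffel symbols are $O(\delta)$. The geodesic and transport equations, with Assumption 2, give

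$$
\begin{aligned}
x_{k+1}&=x_k-\eta_kD_k\hat m_k+O(\delta\eta^2), & \hat\tau_k&=\hat m_k+O(\delta\eta),\\
\widehat{\operatorname{Log}_{u_k}u_l}&=x_l-x_k+O(\delta^3), & \hat G_k&=\nabla q(x_k)+O(\delta^{1+\nu}).
\end{aligned}\tag{B.2}
$$

Let $\tilde x_k=x_k-c_kD_{k-1}\hat\tau_{k-1}$, so that $\tilde x_k=x_k+O(\eta)$. By (A.2),

$$\tilde x_{k+1}-\tilde x_k=-\alpha_kD_{k-1}\hat g_k+O\big(\eta\|D_k-D_{k-1}\|\big)+O(\delta\eta^2). \tag{B.3}$$

Multiply by $A_k$ and sum from $j$ to $l-1$. There are $O(T/\eta)$ terms, and four errors arise.

- The remainders in (B.3) total $O(T\omega+T\delta\eta)=O(\kappa\delta)$.
- The noise totals $O(\kappa\delta)$ by Step 1.
- Replacing $\hat G_k$ by $\nabla q(x_k)$ costs $O(T\delta^{1+\nu})=O(\kappa\delta)$.
- Replacing $A_k$ by $A$ costs nothing if $n=1$. Otherwise Abel summation bounds the cost by $O(\delta\omega T/\eta)=O(\kappa\delta)$.

Thus, for all $j\le l$ in this range,

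$$A(x_l-x_j)=-\sum_{k=j}^{l-1}a_k\nabla q(x_k)+O(\kappa\delta). \tag{B.4}$$

Apply (B.4) to the single block $I_i$, and let $\bar x=T_i^{-1}\sum_{I_i}a_kx_k$. Since $\nabla q$ is affine,

$$\|\nabla f_o(\bar x)\|\le C\delta/T_i+C\delta^{1+\nu}\le C\delta/T_i.$$

The point $\operatorname{Exp}_o\bar x$ is within $2\delta\le\eta_k^{1/r}$ of every $u_k$ with $k\in I_i$. Since also $\mathcal G_k\le M$,

$$\sum_{k\in I_i}\eta_k\mathcal G_k^2\le C\min\{T_i,\ \delta^2/T_i\}\le C\delta. \tag{B.5}$$

*Step 3: descent of the two-point average.* For $2\le i\le N$, use (3.3) to define

$$V_i=\frac1{T_iT_{i-1}}\sum_{k\in I_i}\sum_{j\in I_{i-1}}a_ka_jB(u_k,u_j).$$

If $\varphi$ is the restriction of $f$ to the geodesic from $u_k$ to a nearby $u_l$, then

$$B(u_l,u_k)-B(u_k,u_l)=\int_0^1(\tfrac12-t)\big(\varphi''(t)-\varphi''(0)\big)\,dt=O\big(d(u_k,u_l)^r\big).$$

Fix $2\le i<N$ and apply Step 2 to $I_{i-1},I_i,I_{i+1}$. Let $\operatorname{avg}$ denote the weighted average over $j\in I_{i-1}$, $k\in I_i$ and $l\in I_{i+1}$. Put $\Delta=x_{\sigma_{i+1}}-x_{\sigma_i}$. Approximate symmetry, (B.2) and (B.4) give

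$$
\begin{aligned}
V_{i+1}-V_i&=\operatorname{avg}\big[B(u_k,u_l)-B(u_k,u_j)\big]+O(\delta^r)\\
&=\tfrac12\operatorname{avg}\langle\nabla q(x_k),x_l-x_j\rangle+O(\delta^r)\\
&=-\frac1{2T_i}\operatorname{avg}\langle A\Delta,x_l-x_j\rangle+O(\kappa\delta^2/T_i).
\end{aligned}
$$

The last line uses $\delta^r\le2\kappa\delta^2/T_i$.

By (B.4), Lemma 5 applies in the inner product $\langle\cdot,A\cdot\rangle$ with $W=O(\kappa\delta)$. Since $j\le\sigma_i\le\sigma_{i+1}\le l$, it yields

$$\langle A\Delta,x_l-x_j\rangle\ge c\|\Delta\|^2-C\kappa\delta^2.$$

If (a) ends the block, then $\|\Delta\|\ge\delta/2$. Fix $\kappa$ so small that $V_{i+1}-V_i\le-c\delta^2/T_i$ in this case. In every case, $V_{i+1}-V_i\le C\delta^2/T_i$.

Let $\mathcal B$ be the set of blocks at whose end (b) or (c) holds. For $c_*$ small enough, (B.5) gives

$$V_{i+1}-V_i+c_*\sum_{k\in I_i}\eta_k\mathcal G_k^2\le C\,\frac{\delta^2}{T_i}\mathbf 1_{\{i\in\mathcal B\}}.$$

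Given $j\le l$, sum this inequality over the blocks strictly between those containing $j$ and $l$, assigning $k_+$ to the last block. We have $|V_i-f_k|\le C\delta$ for $\sigma_{i-1}\le k\le\sigma_{i+1}$, and $f$ varies by $O(\delta)$ within a block. The two end blocks are covered by (B.5). Hence

$$R_E\le C\delta+C\sum_{i\in\mathcal B}\delta^2/T_i. \tag{B.6}$$

*Step 4: the expected cost.* If (b) holds, then $\delta^2/T_i\le\delta^2T_i/T^2\le C\eta^2\lambda|I_i|$.

If (c) holds, then one of at most three stopped martingale sums $Z$ has norm at least $\kappa\delta$. In that case

$$\frac{\delta^2}{T_i}\le\frac C{\eta\delta^2}\cdot\frac{\|Z\|^4}{|I_i|+1}.$$

The three charts are known at time $\sigma_i$, and the martingale increments are $O(\eta)$. By Lemma 2(b), the conditional expectation of the right side, summed over the charts, is at most

$$C\eta^3\delta^{-2}\,\mathbb E\big[|I_i|\mid\mathcal F_{\sigma_i}\big]\le C\eta^2\lambda\,\mathbb E\big[|I_i|\mid\mathcal F_{\sigma_i}\big].$$

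Insert both bounds in (B.6), and use $\sum_i|I_i|=|E|$ and $\delta\le\eta^{1/3}$. □

### B.4 Summation over epochs

Let $\bar\omega_k=\max\{\omega_k,\eta_k^2\}$. This sequence is nonincreasing. It still satisfies (S2) and (S3), because $\sum\eta_k^3<\infty$. Partition the indices into the epochs

$$\{k:\ \eta/2<\eta_k\le\eta,\ \ \omega/2<\bar\omega_k\le\omega\},$$

where $\eta$ and $\omega$ are powers of two. Each $\eta$ occurs in $O(\log(1/\eta))$ epochs, so the sum of $\eta^{1/3}$ over all epochs is finite.

Put $e=\omega^2$ if $n=1$, and $e=\omega$ otherwise. If $e\le\eta$, apply Lemma 6 with $\lambda=\max\{\eta^{\nu/r},e/\eta\}$. If $e>\eta$, apply Lemma 4. In both cases,

$$\mathbb ER_E\le C\eta^{1/3}+C|E|\big(\eta^{2+\nu/r}+\eta\min\{\eta,e\}+\eta\omega^2\big).$$

By (S1)–(S3), $\sum_ER_E<\infty$ almost surely. Splitting an interval at the epoch boundaries now shows that

$$\sup_{l\ge j}\Big\{f_l-f_j+c_*\sum_{k=j}^{l-1}\eta_k\mathcal G_k^2\Big\}\longrightarrow0\qquad(j\to\infty).$$

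It follows that $\limsup f_k\le\liminf f_k<\infty$. Since $f_k\ge f_*$, the values converge and $\sum\eta_k\mathcal G_k^2<\infty$. Lemma 3 completes the proof of Theorem 1. □

## C Proof of Theorem 2

The constructions use one or two factors. Any further factors receive zero gradients. Let $r=2+\nu$.

### C.1 Ramps and cliffs

Each construction selects successive finite index intervals $E_j$, nonincreasing slopes $\gamma_j>0$, and bounds $\bar\eta_j\ge\max_{E_j}\eta_k$. We measure time by sums of step sizes and put $\mathsf T_j=\sum_{E_j}\eta_k$. We require

$$\sum_j\gamma_j^2\mathsf T_j=\infty,\qquad \sum_j\bar\eta_j/\gamma_j<\infty,\qquad \gamma_j\mathsf T_j\to\infty. \tag{C.1}$$

Suppose the first two conditions hold and $\sum\sqrt{\gamma_j}<\infty$. The third can then be arranged by deleting the intervals with $\gamma_j^2\mathsf T_j<\sqrt{\gamma_j}$. We also delete finitely many initial intervals whenever a quantity must be small.

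Each construction also selects smooth functions $\phi_j$, with period at most one and mean $\gamma_j$, such that $-\gamma_j\le\phi_j\le C\gamma_j$. Constant functions are allowed.

**The landscape.** Take intervals $[p_j,q_j]$ of length $L_j=\varrho\gamma_j\mathsf T_j$, with $p_{j+1}=q_j+1$ and a small constant $\varrho>0$. Define a smooth function $F$ through its derivative, using fixed profiles for all cutoffs and interpolations.

- To the left of $p_1$, set $F'=-\gamma_1$.
- On $[p_j,q_j]$, set $F'=-\gamma_j+\chi_j(\phi_j+\gamma_j)$. The cutoff $\chi_j\in[0,1]$ vanishes within distance $3$ of the endpoints and equals one at distance at least $4$ from both.
- On $[q_j,p_{j+1}]$, interpolate monotonically from $-\gamma_j$ to $-\gamma_{j+1}$.

The gain of $F$ from $p_j$ to $p_{j+1}$ is at least $\gamma_j(L_j-C)\ge\gamma_jL_j/2$. These gains have infinite sum.

Fix a small nonzero smooth bump $\psi\ge0$ supported in $(0,1)$. Subtract $\psi(\cdot-q_j)$ from $F'$ whenever the gain since the previous subtraction exceeds $\int\psi$. This creates infinitely many *cliffs*, and $F$ remains bounded below.

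**Idle motion.** In each example, a linear coordinate $z$ moves along this landscape. The estimator has an idle mode and an active mode. In idle mode, the partial derivative $f_z$ is reported exactly, and

$$z_{k+1}=z_k-\eta_kD_k'm_k^z,\qquad c\le D_k'\le C,$$

where $m^z$ is the corresponding momentum.

On $[q_{j-1}-3,p_j+3]$, the examples have $f_z\le-\gamma_j/2$ along the run. During an idle stay in this interval beginning at $k_0$, we have $m_k^z\le C\beta^{k-k_0}-c\gamma_j$. Therefore

$$z_l\ge z_{k_0}+c\gamma_j\sum_{k=k_0}^{l-1}\eta_k-C\eta_{k_0}. \tag{C.2}$$

Call $p_j+2$ the $j$th *entrance* and $q_j-2$ the $j$th *exit*. By (C.2), an idle iterate never falls more than $1/4$ behind an entrance or exit that it has passed. It travels from exit $j-1$ to entrance $j$ in time at most $C/\gamma_j$.

**Active motion.** Choose $z_1$ so that the idle run is at the first entrance when $E_1$ begins. During $E_j$, switch to active mode once entrance $j$ has been passed. Return to idle mode once exit $j$ has been passed.

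Declare failure if an active iterate falls below $p_j+1$, or if $E_j$ ends before this procedure is complete. After a failure, use exact gradients forever.

**Lemma 7. Climbing criterion.** *Suppose that during each active phase there is an adapted process $\Psi_k$ with*

$$|\Psi_k-z_k|\le\tfrac14,\qquad |\Psi_{k+1}-\Psi_k|\le C\eta_k,\qquad \mathbb E[\Psi_{k+1}-\Psi_k\mid\mathcal F_k]\ge c\gamma_j\eta_k. \tag{C.3}$$

*For small $\varrho$, after deleting finitely many intervals, $\limsup_k|F'(z_k)|\ge\max\psi$ with probability at least $1/2$. The same holds if each active phase is preceded and followed by a pause of duration $O(1/\gamma_j)$, during which the iterate stays at most $1/4$ behind the entrance or exit just passed.*

*Proof.* Apply Lemma 2(a) to the negative martingale part of $\Psi$, with $s=c\gamma_j/\bar\eta_j$ and $t=1/4$. Except with conditional probability $e^{-c\gamma_j/\bar\eta_j}\le C\bar\eta_j/\gamma_j$, an active phase beginning at $k_0$ satisfies

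$$z_l\ge z_{k_0}-\tfrac34+c\gamma_j\sum_{k=k_0}^{l-1}\eta_k$$

through its final index. Since $z_{k_0}\ge p_j+7/4$, the iterate does not fall below $p_j+1$.

The whole procedure takes time at most $C(L_j+1)/\gamma_j=C\varrho\mathsf T_j+C/\gamma_j$. This is less than $\mathsf T_j$ for small $\varrho$ and large $j$. By (C.1), the total failure probability can be made less than $1/2$.

Without failure, $z_k$ is unbounded above and its increments vanish. It therefore passes arbitrarily close to the peaks of infinitely many translates of $\psi$. □

On the cliffs, every example below has $f_z=F'$. It remains to verify the regularity of $f$ and the conditions above.

### C.2 Necessity of (S1)

Suppose that (S1) fails. Take one factor $\mathbb R^2$, with coordinates $(z,y)$, and let $f=F(z)$. For a small constant $\varkappa>0$, set

$$\bar\eta_j=2^{-j},\qquad E_j=\{k:\bar\eta_j/2<\eta_k\le\bar\eta_j\},\qquad \delta_j=\bar\eta_j^{1/r},\qquad \gamma_j=\varkappa\bar\eta_j/\delta_j.$$

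Then $\gamma_j^2\mathsf T_j\asymp\sum_{E_j}\eta_k^{2+\nu/r}$, so (C.1) holds after deletion.

Fix a smooth $2\pi$-periodic function $\varphi\ge-1$ with mean one, equal to $-1$ wherever $\cos\le1/2$. Let $\phi_j(z)=\gamma_j\varphi(z/\delta_j)$. On the $j$th ramp, $|F''|\le C\delta_j^\nu$ and $|F'''|\le C\delta_j^{\nu-1}$. Hence $F''$ is bounded, and it is uniformly $\nu$-Hölder if $\nu>0$. We may assume $|F'|\le1/2$.

The $z$-component of $g_k$ is $F'(z_k)+\xi_k$. Here $\xi_k=\pm1/2$ with equal probabilities if the mode is active and $\cos(z_k/\delta_j)>1/2$. Otherwise $\xi_k=0$. The $y$-component has an independent fair sign, and its magnitude makes $\|g_k\|=1$. This estimator is unbiased.

Now $\eta_kD_k$ is deterministic and nonincreasing. Form $\tilde c_k,\tilde\alpha_k$ from this sequence as in (A.1). Then $\tilde z_k=z_k-\tilde c_km_{k-1}^z$ satisfies

$$\tilde z_k=z_k+O(\eta_k),\qquad \tilde z_{k+1}=\tilde z_k-\tilde\alpha_k\big(F'(z_k)+\xi_k\big),\qquad \tilde\alpha_k\asymp\eta_k.$$

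Let $\Psi_k=h(\tilde z_k)$, where $h(z)=z-\frac12\delta_j\cos(z/\delta_j)$. Note that $1/2\le h'\le3/2$.

At an active step without noise, $F'(z_k)=-\gamma_j$, so $\Psi$ increases by at least $\tilde\alpha_k\gamma_j/2$. At an active step with noise, $h''\ge1/(8\delta_j)$ between $\tilde z_k$ and $\tilde z_{k+1}$, because $\bar\eta_j/\delta_j$ is small. Taylor's formula then gives conditional drift at least $c\eta_k^2/\delta_j-C\eta_k\gamma_j$. For small $\varkappa$, (C.3) holds in both cases.

In the remaining two cases we may assume (S1). In particular, $\sum\eta_k^{7/3}<\infty$.

### C.3 Necessity of (S2)

Suppose that (S2) fails. Take $f=F$ on $\mathbb R$ and $\phi_j\equiv\gamma_j$. If $\omega_k\to0$, set

$$\bar\eta_j=2^{-3j/2},\qquad E_j=\{k:2^{-j-1}<\omega_k\le2^{-j},\ \eta_k\le\bar\eta_j\},\qquad \gamma_j=\varkappa2^{-j}.$$

The omitted indices satisfy $\eta_k\omega_k^2\le\eta_k^{7/3}$, so (C.1) holds after deletion. If $\omega_k\to\omega_\infty>0$, take $\gamma_j=\varkappa\omega_\infty$ and successive intervals with $\bar\eta_j\le2^{-j}$ and $\mathsf T_j\ge j$. In both cases, $\gamma_j\le2\varkappa\omega_k$ on $E_j$.

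Let $\varsigma\in(0,1/3)$ be small. Choose $\varkappa$ and $\psi$ so that $|F'|\le\varsigma^2$. The second and third derivatives of $F$ are also bounded.

Set $g_k=F'(z_k)+\xi_k$, with $\xi_k=0$ in idle mode. In active mode, $\xi_k$ equals $2\varsigma$ with probability $1/3$ and $-\varsigma$ otherwise. Its first three moments are $0$, $Q:=2\varsigma^2$ and $2\varsigma^3$. Throughout the run, $|g_k|,|m_k|\le3\varsigma$.

For $v\in[0,1]$, define

$$J_k(v)=\sum_{l\ge k}\eta_l\Big(\prod_{i=k+1}^l\beta_i\Big)\Big(\epsilon+Q+(v-Q)\prod_{i=k+1}^l\theta_i\Big)^{-1/2}.$$

Uniformly in $\varsigma$, we have $J_k\asymp\eta_k$, $-J_k'\asymp\eta_k$ and $J_k''=O(\eta_k)$. Moreover,

$$J_k(v)=\eta_k(v+\epsilon)^{-1/2}+\beta_{k+1}J_{k+1}(\theta_{k+1}v+\omega_{k+1}Q).$$

Let $\bar v_k=\theta_kv_{k-1}+\omega_kQ$ and $\Psi_k=z_k-\beta_kJ_k(\bar v_k)m_{k-1}$. The recursion gives $\Psi_{k+1}=z_k-J_k(v_k)m_k$. Since $v_k-\bar v_k=\omega_k(g_k^2-Q)$,

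$$\Psi_{k+1}-\Psi_k=-(1-\beta_k)J_k(\bar v_k)g_k-J_k'(\bar v_k)\omega_k(g_k^2-Q)m_k+O(\eta_k\omega_k^2\varsigma^5).$$

At an active step, $F'(z_k)\le\gamma_j$ and

$$\mathbb E[(g_k^2-Q)m_k\mid\mathcal F_k]=2(1-\beta_k)\varsigma^3+O(\varsigma^4).$$

For small $\varsigma$, the conditional drift of $\Psi$ is therefore at least $\eta_k(c\varsigma^3\omega_k-C\gamma_j)$. Taking $\varkappa$ small relative to $\varsigma^3$ proves (C.3).

### C.4 Necessity of (S3)

Suppose that $n\ge2$ and $\sum\eta_k\min\{\eta_k,\omega_k\}=\infty$. We choose a small constant $\kappa$, then a small constant $\varkappa$, and then a large constant $K_0\ge1$.

*Step 1: scales and objective.* Use the intervals on which

$$\eta/2<\eta_k\le\eta,\qquad \mu/2<\min\{\eta_k,\omega_k\}\le\mu,$$

where $\mu\le\eta$ are powers of two. Keep only those with $\mu\ge K_0\eta^{4/3}$. The others contribute finitely to the divergent series. On each remaining interval, put

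$$\bar\eta=\eta,\qquad \lambda=\mu/\eta,\qquad \ell=\eta/\sqrt\mu,\qquad \gamma=\varkappa\sqrt\mu,\qquad \phi\equiv\gamma,$$

with the subscript $j$ suppressed. Then

$$\lambda\ell=\eta/\ell=\sqrt\mu,\qquad \sqrt\eta\le\ell\le\eta^{1/3},\qquad \ell^2\le\gamma/(\varkappa K_0^{3/2}). \tag{C.4}$$

Each $\eta$ occurs $O(\log(1/\eta))$ times, so (C.1) holds after deletion.

Take $\mathbb R^2\times\mathbb R^2$, with coordinates $(x^i,y^i)$ on the $i$th factor. Put $z=x^1+x^2$, $t=x^1-x^2$ and

$$f=F(z)+\Lambda(z)U(t).$$

Here $U\ge0$ is smooth, equals $t^2/2$ for $|t|\le1$, and is constant for $|t|\ge2$. The function $\Lambda$ equals $\lambda_j$ on $[q_{j-1},q_j-1]$, with $q_0=-\infty$. It interpolates smoothly and monotonically on $[q_j-1,q_j]$. Thus $f$ is bounded below and has bounded derivatives of orders one to three. Start at $t=0$.

*Step 2: control of the scaling.* The $x^1$- and $x^2$-components of $g_k$ are $f_z+(f_t+\xi_k)$ and $f_z-(f_t+\xi_k)$. The noise $\xi_k$ is centered, with $|\xi_k|\le1/2$. Both components have magnitude at most one while $|t|$ is small. The $y^i$-components have independent fair signs. By choosing their magnitudes, we can give $\|g_k^i\|^2$ any $\mathcal F_k$-measurable value in $[2,6]$.

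Initially take $\|g_k^i\|^2=4$. Since $\sum\omega_k=\infty$, we can arrange that $v^1=v^2=\bar v\in[3.5,4]$ before the first interval. From then on, the choice

$$\|g_k^i\|^2=v_{k-1}^i+(v_k^i-v_{k-1}^i)/\omega_k$$

realizes any $\mathcal F_k$-measurable $v_k^i\in[3,5]$ with $|v_k^i-v_{k-1}^i|\le\omega_k$. With $\bar D=(\bar v+\epsilon)^{-1/2}$ and $\kappa$ small, we can therefore prescribe the two scaling factors as

$$\bar D(1-w_k)\quad\text{and}\quad\bar D(1+w_k).$$

This works for any $\mathcal F_k$-measurable $w_k$ that vanishes between the intervals and satisfies $|w_k|\le2\kappa$ and $|w_k-w_{k-1}|\le C\kappa\mu$ on them.

Define $\tilde x_k$ as in (B.3), where there is now no geometric remainder. Let $\tilde z_k,\tilde t_k$ be its $z$- and $t$-coordinates. They differ from $z_k,t_k$ by $O(\eta_k)$. Put $a_k=2\bar D\alpha_k$.

*Step 3: the active phase.* The phase starts with $w=0$ and $|\tilde t|\le\ell$, which Step 4 ensures. Take $\xi_k=\pm1/2$ with equal probabilities if $|\tilde t_k|\le\ell$, and $\xi_k=0$ otherwise. Abbreviate $w=w_{k-1}$ and $\tilde t=\tilde t_k$, and prescribe

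$$w_k-w=a_k\lambda(\kappa\tilde t/\ell-w).$$

In the active region, $f_z=F'$, $|F'|\le\gamma$ and $f_t=\lambda\tilde t+O(\mu)$. Hence (B.3) gives

$$
\begin{aligned}
\tilde z_{k+1}-\tilde z_k&=a_k(-F'+w\lambda\tilde t+w\xi_k)+O(\eta\mu),\\
\tilde t_{k+1}-\tilde t_k&=a_k(-\lambda\tilde t-\xi_k+wF')+O(\eta\mu).
\end{aligned}\tag{C.5}
$$

The bounds $|\tilde t|\le2\ell$ and $|w|\le2\kappa$ are preserved. Indeed, a noisy step starts from $|\tilde t|\le\ell$ and has size $O(\eta)\le\ell$. A noiseless step gives $|\tilde t_{k+1}|\le(1-a_k\lambda)|\tilde t|+a_k\lambda\ell$. Finally, $w_k$ is a convex combination of $w$ and $\kappa\tilde t/\ell$. The prescription is therefore feasible by Step 2.

Set

$$\Psi_k=\tilde z_k+\tfrac12w_{k-1}\tilde t_k+\frac{\kappa}{8\ell}\tilde t_k^{\,2}.$$

Up to $O(\eta(\gamma+\mu))$, the conditional drifts of the three terms are at least

$$a_k\lambda w\tilde t,\qquad a_k\Big(\frac{\kappa\lambda\tilde t^{\,2}}{2\ell}-\lambda w\tilde t\Big),\qquad -\frac{a_k\kappa\lambda\tilde t^{\,2}}{4\ell}+\frac{\kappa a_k^2\xi_k^2}{8\ell}.$$

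The mixed terms cancel. Either $|\tilde t|>\ell$ or $\xi_k^2=1/4$, so (C.4) gives

$$\mathbb E[\Psi_{k+1}-\Psi_k\mid\mathcal F_k]\ge\eta\big(c\kappa\sqrt\mu-C\gamma-C\mu\big).$$

For small $\varkappa$ and late intervals, this is at least $c\gamma\eta_k$. Also $\Psi_k-z_k=O(\ell)$ and $\Psi_{k+1}-\Psi_k=O(\eta)$. This proves (C.3).

*Step 4: the pauses.* After exit $j$, set $\xi_k=0$ and move $w$ to zero at rate $\kappa\mu$ per step. This takes time $O(1/\lambda)=O(\ell/\gamma)$. By (C.5), the bound $|\tilde t|\le2\ell$ persists and $z$ moves by $O(\ell)$.

Idle mode keeps $w=0$ and $\xi_k=0$. Then $\tilde t_{k+1}=\tilde t_k-a_k\Lambda(z_k)t_k$, so

$$|\tilde t_{k+1}|\le\big(1-a_k\Lambda(z_k)\big)|\tilde t_k|+Ca_k\Lambda(z_k)\eta_k. \tag{C.6}$$

Thus $|t_k|\le3\ell_j$ until the next active phase. For large $K_0$, (C.4) gives $|\Lambda'U|\le\gamma_j/2$ on $[q_j-1,q_j]$. This verifies the bound on $f_z$ used in (C.2).

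An idle iterate cannot cross $[p_{j+1}+4,p_{j+1}+5]$, where $f_z>0$. This follows from the argument for (C.2) with the directions reversed. After entrance $j+1$, it therefore stays in the region where $\Lambda=\lambda_{j+1}$.

Once $E_{j+1}$ has begun and that entrance has been passed, pause until $|\tilde t|\le\ell_{j+1}$. By (C.6), this takes time at most

$$C\lambda_{j+1}^{-1}\log(1/\ell_{j+1})=O(1/\gamma_{j+1}).$$

The next active phase then starts as Step 3 requires. Both pauses are permitted by Lemma 7, which completes the proof of Theorem 2. □
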